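\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\noindent\textit{Proof.} }{\hfill\rule{0.3em}{0.5em}\medskip}
\def\Pr{{\rm Pr}}
\def\E{{\rm E}}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\newcommand{\pto}{\overset{p}{\rightarrow}}

\begin{document}

\title{\bf On Oracle Hodges' Estimators and a Short Proof of Their Superefficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The oracle property is often offered as evidence that a model selection procedure is good. Wu and Zhou challenged this view by showing that a Hodges-type modification confers the property on any efficient estimator while spoiling its worst-case accuracy. We derive their main theorem, in full generality, from two identities and Slutsky's lemma. Once each coordinate is measured in units of its own threshold, the sampling error vanishes in the limit and the selected model can be read off without estimating any tail probability. The proof allows an estimated covariance matrix and treats all parameter values at once. We also give their finite sample lower bound in closed form and correct the constant in it for unequal thresholds.

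\bigskip
\noindent\textbf{Keywords}: Hodges' estimator; model selection; oracle property; Slutsky's lemma; thresholding.
\end{abstract}

\section{Introduction}

Many procedures in data analysis choose a model and fit it in the same step, by returning an estimate in which some coordinates are exactly zero. Since Fan and Li (2001), it has been customary to judge such a procedure against an analyst who is told in advance which coordinates vanish. For a parameter $\theta\in\mathbb R^d$ of fixed dimension, the criterion is as follows.

\begin{definition}\label{def:oracle}
An estimator has the oracle property if, at every $\theta$,
\begin{enumerate}
\item[(1)] it estimates the zero coordinates of $\theta$ by zero with probability tending to one; and
\item[(2)] its error in the other coordinates, multiplied by $\sqrt n$, converges in law to a centered normal vector whose covariance is the inverse Fisher information of the true submodel.
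\end{enumerate}
\end{definition}

Two lines of work have questioned how much this criterion means.
\begin{enumerate}
\item[(1)] Leeb and P\"otscher (2008) likened it to the superefficiency of Hodges' estimator (Le Cam, 1953). They proved that, in linear regression, the maximal scaled mean squared error of every sparse estimator diverges.
\item[(2)] Wu and Zhou (2019) turned the analogy into a construction. Their \emph{oracle Hodges' estimator} thresholds an initial estimator coordinate by coordinate and adjusts the surviving coordinates linearly. Their main result, Theorem 2.2, gives its sparsity and its limit law, for an arbitrary rate and without assuming normality. Their Theorem 4.2 bounds its error from below. (We use the numbering of the arXiv version.)
\end{enumerate}

The aim of this paper is a simpler proof of that main result. It has two steps.
\begin{enumerate}
\item[(1)] Divide each centered coordinate of the initial estimator by its threshold. The quotient is a deterministic term plus $o_p(1)$, and the deterministic term either is zero or diverges. This identifies the selected model.
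\item[(2)] Subtract $\theta$ from the definition of the estimator. In the model just identified, what remains is a convergent matrix times the initial error.
\end{enumerate}
That an oracle limit can be reached through correct selection is well known; see P\"otscher (1991, Lemma 1). Wu and Zhou also take this route, and we claim no new principle. The saving is that the identity in step (1) replaces all the probability estimates of their proof, and that no preliminary reduction or separate case is needed.

Section \ref{sec:asym} states the limit theorems. Section \ref{sec:compare} compares the argument with earlier ones, Section \ref{sec:perf} treats finite samples, and Section \ref{sec:disc} closes with some comments. The complete proof of the main theorem is Appendix \ref{app:main}, which depends on no other result of this paper.

\section{Asymptotic behavior of Hodges' estimators}\label{sec:asym}

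Throughout, $c\in\mathbb R^d$ is a known center, $r_n\to\infty$ is a sequence of positive numbers, and $\hat\theta_n$ is an estimator such that, under each $\Pr_\theta$,
\begin{equation}\label{eq:Zn}
Z_n:=r_n(\hat\theta_n-\theta)\dto Z .
\end{equation}
The law of $Z$ may depend on $\theta$. Our one tool is Slutsky's lemma (van der Vaart, 1998, Lemma 2.8): if $X_n\dto X$, $A_n\pto A$ for a constant matrix $A$, and $R_n\pto0$, then $A_nX_n+R_n\dto AX$. In particular, $A_nX_n\pto0$ when $A=0$.

\subsection{The classical estimator}

Given $a_n>0$, Hodges' estimator $\breve\theta_n(c)$ equals $c$ if $\|\hat\theta_n-c\|\le a_n$ and equals $\hat\theta_n$ otherwise, where $\|\cdot\|$ is the Euclidean norm. Its superefficiency is confined to one point.

\begin{theorem}\label{thm:classical}
If $a_n\to0$ and $r_na_n\to\infty$, then $r_n(\breve\theta_n(c)-\theta)\dto Z\,I(\theta\ne c)$.
\end{theorem}

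\subsection{The estimators of Wu and Zhou}

\noindent{\bf 1. General version.}

\noindent
Let $V$ be a positive definite matrix, possibly depending on $\theta$, and let $\hat V\pto V$ under $\Pr_\theta$. Wu and Zhou take $Z$ centered with covariance $V^{-1}$, which we need not assume. For $b\subset\{1,\dots,d\}$, write $\bar b$ for the complement, and use subscripts for the corresponding subvectors and blocks. Put
\[
b(\theta)=\{j:\theta_j\ne c_j\},\qquad
\check Z_b=Z_b+V_{bb}^{-1}V_{b\bar b}Z_{\bar b}.
\]
Blocks and terms indexed by the empty set are omitted. If a block of $\hat V$ happens to be singular, its inverse is read in the Moore--Penrose sense. Since inversion is continuous at $V_{bb}$, we have $\hat V_{bb}^{-1}\hat V_{b\bar b}\pto V_{bb}^{-1}V_{b\bar b}$ for each fixed $b$.

\begin{definition}[Wu and Zhou, 2019]
Given positive thresholds $a_{n1},\dots,a_{nd}$, let
\[
b_n(c)=\{j:|\hat\theta_{nj}-c_j|>a_{nj}\}.
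\]
With $b=b_n(c)$, the oracle Hodges' estimator $\tilde\theta_n(c)$ is given by
\begin{equation}\label{eq:def}
\tilde\theta_{n,b}(c)=\hat\theta_{n,b}+\hat V_{bb}^{-1}\hat V_{b\bar b}(\hat\theta_{n,\bar b}-c_{\bar b}),
\qquad
\tilde\theta_{n,\bar b}(c)=c_{\bar b}.
\end{equation}
\end{definition}

Thus $\tilde\theta_n(c)$ is $\hat\theta_n$ when every coordinate is kept and $c$ when none is. Here is the main theorem.

\begin{theorem}[Wu and Zhou, 2019, Theorem 2.2]\label{thm:main}
Suppose that
\begin{equation}\label{eq:cond}
\max_j a_{nj}\to0\quad\hbox{and}\quad r_n\min_j a_{nj}\to\infty .
\end{equation}
Then the following hold at every $\theta$.
\begin{enumerate}
\item[(i)] $\Pr_\theta(\tilde\theta_{n,\bar b}(c)=\theta_{\bar b})\to1$ for every $b$ such that $\theta_{\bar b}=c_{\bar b}$.
\item[(ii)] With the coordinates in $b(\theta)$ listed first,
\[
r_n(\tilde\theta_n(c)-\theta)\dto\begin{pmatrix}\check Z_{b(\theta)}\\0\end{pmatrix}
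\quad\hbox{under }\Pr_\theta .
\]
\end{enumerate}
\end{theorem}

\noindent{\bf 2. Smoothed version.}

\noindent
Take two systems of thresholds $a^{(1)}_{nj}<a^{(2)}_{nj}$, both satisfying \eqref{eq:cond}, and let $\tilde\theta_n^{(2)}(c)$ be the estimator \eqref{eq:def} built from the larger one. Consider any estimator $\theta_n^*$ with
\begin{equation}\label{eq:smooth}
\theta^*_{nj}=
\begin{cases}
c_j&\hbox{if }|\hat\theta_{nj}-c_j|\le a^{(1)}_{nj},\\
\tilde\theta^{(2)}_{nj}(c)&\hbox{if }|\hat\theta_{nj}-c_j|>a^{(2)}_{nj}.
\end{cases}
\end{equation}
In their Theorem 2.3, Wu and Zhou fill the band between the thresholds by a continuous increasing interpolation. The way it is filled turns out not to matter.

\begin{theorem}\label{thm:smooth}
Both conclusions of Theorem \ref{thm:main} hold for every estimator satisfying \eqref{eq:smooth}.
\end{theorem}

\noindent{\bf 3. MLE and LSE versions.}

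\noindent
If $Z\sim N(0,V^{-1})$, then $VZ\sim N(0,V)$, and so
\[
\check Z_b=V_{bb}^{-1}(VZ)_b\sim N(0,V_{bb}^{-1}).
\]
For an efficient maximum likelihood estimator, $r_n=\sqrt n$ and $V$ is the Fisher information. Theorem \ref{thm:main} with $c=0$ is then the oracle property of Definition \ref{def:oracle}. For an asymptotically normal least squares estimator with design ${\bf X}$ and error variance $\sigma^2$, take $V=\sigma^{-2}\lim n^{-1}{\bf X}'{\bf X}$. These two choices give Theorems 2.4 and 2.5 of Wu and Zhou.

\subsection{Two remarks}

\begin{remark}
The thresholds may depend on the data, for instance through standard errors. If \eqref{eq:cond} holds in probability, the proof applies as written, with its limits read in probability.
\end{remark}

\begin{remark}
Conclusions (i) and (ii) together imply that $\{j:\tilde\theta_{nj}(c)\ne c_j\}=b(\theta)$ with probability tending to one. Every proof therefore establishes consistent selection, at least implicitly. Ding, Tarokh and Yang (2018) discuss this link for oracle procedures in general.
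\end{remark}

\section{Model selection and earlier proofs of the oracle property}\label{sec:compare}

The closest arguments known to us relate to Appendix \ref{app:main} as follows.
\begin{enumerate}
\item[(1)] Wu and Zhou first replace $\hat V$ by $V$ and find the limit of a pseudo-estimator that uses the true model. They control its distance from $\tilde\theta_n(c)$ by a chain of probability inequalities, ending in one sum of tail probabilities for omitted coordinates and another for superfluous ones. A further calculation handles $\theta=c$. The replacement of $\hat V$ and assertion (i) are left to the reader.

Here identity \eqref{eq:one} takes the place of the chain and of both sums. Identity \eqref{eq:two} is their linear calculation, but applied to the actual estimator with $\hat V$ left in place. It yields (i) and (ii) together, including at $\theta=c$.

\item[(2)] Another proof can be assembled from work on thresholding. Lounici (2008, Theorem 2) bounds the probability that some coordinate error exceeds the threshold, assumes that every nonzero coefficient exceeds twice the threshold, and excludes each kind of selection error on the resulting event. See also Zhang, Jeng and Liu (2008, Theorem 2.7). One would then add the limit law in the true submodel and transfer it by P\"otscher's lemma. Identity \eqref{eq:one} makes the auxiliary event, its probability bound and the verification of a minimal signal size unnecessary.

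\item[(3)] Both identities have antecedents. The first expresses the familiar reason why tests with slowly diverging critical values select consistently; see Bauer, P\"otscher and Hackl (1988). The linear step also appears, for a different estimator, in Shin and Park (2026, proof of Theorem 2). Ho and Nguyen (2025, Theorem 4) treat hard thresholding with a threshold chosen from the data. Their estimator has no linear adjustment, so its limit is $Z_b$ rather than $\check Z_b$.
\end{enumerate}

\section{Performance in finite samples}\label{sec:perf}

The companion result of Wu and Zhou rests on their observation that $\tilde\theta_n(c)$ avoids a certain region of $\mathbb R^d$. Writing that observation in coordinates removes the need to compare enlarged sets, and gives a bound at every sample size. As they do, we take the parameter space to be $\mathbb R^d$. With $x_+=\max(x,0)$, put
\begin{equation}\label{eq:rho}
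\rho_n(\theta)=\min\bigg\{\min_j|\theta_j-c_j|,\ \Big(\sum_j\big(a_{nj}-|\theta_j-c_j|\big)_+^2\Big)^{1/2}\bigg\}.
\end{equation}

\begin{theorem}\label{thm:lower}
For every $n$, every $\theta$ and every sample, $\|\tilde\theta_n(c)-\theta\|\ge\rho_n(\theta)$.
\end{theorem}

\begin{proof}
If some coordinate $j$ is discarded, the error in that coordinate is $|\theta_j-c_j|$. If none is, then $|\tilde\theta_{nj}(c)-c_j|=|\hat\theta_{nj}-c_j|>a_{nj}$ for every $j$, so the error in each coordinate is at least $(a_{nj}-|\theta_j-c_j|)_+$.
\end{proof}

Their Theorem 4.2 is recovered as follows.
\begin{enumerate}
\item[(1)] The two entries in \eqref{eq:rho} are the distances from $\theta$ to the sets
\[
\{x:x_j=c_j\hbox{ for some }j\}\quad\hbox{and}\quad\{x:|x_j-c_j|>a_{nj}\hbox{ for all }j\}.
\]
Their region $\bar\Theta^k_{n3}$ consists of the points farther than $k/r_n$ from both, so it equals $\{\theta:r_n\rho_n(\theta)>k\}$. Their first assertion, that $r_n\|\tilde\theta_n(c)-\theta\|\ge k$ on this region, therefore holds for every $n$.

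\item[(2)] If $\theta^{(n)}_j=c_j\pm a_{nj}/2$ for all $j$, then $\rho_n(\theta^{(n)})=\min_ja_{nj}/2$. Under \eqref{eq:cond},
\begin{equation}\label{eq:half}
r_n\|\tilde\theta_n(c)-\theta^{(n)}\|\ge\tfrac12r_n\min_ja_{nj}\to\infty .
\end{equation}
Hence $\bar\Theta^k_{n3}$ is nonempty for large $n$, and $\sup_\theta r_n^2\E_\theta\|\tilde\theta_n(c)-\theta\|^2\to\infty$.
\end{enumerate}

\begin{remark}\label{rem:min}
The second assertion of their Theorem 4.2 is printed with $a_{nj}$, for an unspecified $j$, where \eqref{eq:half} has $\min_ja_{nj}$. With unequal thresholds the minimum is needed. Take $d=2$, $c=0$, $t=r_n^{-1/2}$ and
\[
(a_{n1},a_{n2})=(4t,8t),\qquad \theta^{(n)}=(2t,4t)',\qquad
\hat V=V=\begin{pmatrix}5&2\\2&1\end{pmatrix}.
\]
At $\hat\theta_n=(-3t,10t)'$ we get $\tilde\theta_n(0)=(0,4t)'$. The error is $2t$, which attains \eqref{eq:half} and is less than $a_{n2}/2$. It stays below $a_{n2}/2$ for all nearby values of $\hat\theta_n$, hence with positive probability when $\hat\theta_n\sim N(\theta^{(n)},r_n^{-2}V^{-1})$.
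\end{remark}

\section{Further discussions}\label{sec:disc}

We end with two comments on the reach of the argument.

\bigskip
\noindent\textbf{1. Why the limit hides the poor performance.}

\medskip\noindent
In threshold units, a fixed coordinate $\theta_j-c_j$ either stays at $0$ or escapes to infinity. The large errors of Section \ref{sec:perf} occur at intermediate positions such as $\pm1/2$, which no pointwise limit sees. Identity \eqref{eq:one} also describes these positions. Suppose that $\theta^{(n)}_j=c_j\pm a_{nj}/2$ for one given $j$, and assume in addition that $r_n(\hat\theta_{nj}-\theta^{(n)}_j)$ is bounded in probability under $\Pr_{\theta^{(n)}}$. The left side of \eqref{eq:one} is then $\pm1/2+o_p(1)$, so coordinate $j$ is discarded with probability tending to one. The bound $a_{nj}/2$ discussed in Remark \ref{rem:min} thus survives in this weaker sense.

\bigskip
\noindent\textbf{2. Growing dimension.}

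\medskip\noindent
Like the theorem of Wu and Zhou, our proof concerns fixed $d$. When $d$ grows, the last term of \eqref{eq:one} has to be small for all $j$ simultaneously. This is where tail bounds such as those of Lounici (2008) are needed.

\appendix
\section{Appendix: Proofs of the limit theorems}

\subsection{Proof of Theorem \ref{thm:classical}}
\begin{proof}
We have $(\hat\theta_n-c)/a_n=(\theta-c)/a_n+Z_n/(r_na_n)$. In probability, the norm of this vector tends to $0$ if $\theta=c$ and to $\infty$ otherwise. Hence $r_n(\breve\theta_n(c)-\theta)=Z_nI(\theta\ne c)$ with probability tending to one, and Slutsky's lemma applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
Fix $\theta$ and put $s=b(\theta)$. For each of the $d$ coordinates,
\begin{equation}\label{eq:one}
\frac{\hat\theta_{nj}-c_j}{a_{nj}}=\frac{\theta_j-c_j}{a_{nj}}+\frac{Z_{nj}}{r_na_{nj}} .
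\end{equation}
By \eqref{eq:Zn} and \eqref{eq:cond}, the last term is $o_p(1)$, while the term before it is $0$ for $j\notin s$ and tends to $\pm\infty$ for $j\in s$. A coordinate is kept exactly when the left side exceeds $1$ in absolute value, so $b_n(c)=s$ with probability tending to one. In that event, since $c_{\bar s}=\theta_{\bar s}$, definition \eqref{eq:def} reads
\begin{equation}\label{eq:two}
r_n(\tilde\theta_n(c)-\theta)=
\begin{pmatrix}Z_{n,s}+\hat V_{ss}^{-1}\hat V_{s\bar s}Z_{n,\bar s}\\0\end{pmatrix}.
\end{equation}
The lower block gives (i), because $\theta_{\bar b}=c_{\bar b}$ means $\bar b\subset\bar s$. The two sides of \eqref{eq:two} agree with probability tending to one, so they differ by $o_p(1)$, and Slutsky's lemma gives (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:smooth}}
\begin{proof}
By \eqref{eq:one}, both systems of thresholds select $b(\theta)$ with probability tending to one. In that event no coordinate lies in the band between them, so $\theta_n^*=\tilde\theta_n^{(2)}(c)$ by \eqref{eq:smooth}. Now apply Theorem \ref{thm:main} to $\tilde\theta_n^{(2)}(c)$.
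\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bauer, P., P\"otscher, B. M. and Hackl, P. (1988). Model selection by multiple test procedures. \emph{Statistics} 19, 39--44.
\item Ding, J., Tarokh, V. and Yang, Y. (2018). Model selection techniques: an overview. arXiv:1810.09583.
\item Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{Journal of the American Statistical Association} 96, 1348--1360.
\item Ho, K. L. K. and Nguyen, H. D. (2025). Variable selection via thresholding. arXiv:2503.21137.
\item Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. \emph{University of California Publications in Statistics} 1, 277--330.
\item Leeb, H. and P\"otscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. \emph{Journal of Econometrics} 142, 201--211.
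\item Lounici, K. (2008). Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. \emph{Electronic Journal of Statistics} 2, 90--102.
\item P\"otscher, B. M. (1991). Effects of model selection on inference. \emph{Econometric Theory} 7, 163--185.
\item Shin, W. and Park, S. (2026). Sparse regression distilled from a single robust fit. arXiv:2609.23937.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Wu, X. and Zhou, X. (2019). On Hodges' superefficiency and merits of oracle property in model selection. \emph{Annals of the Institute of Statistical Mathematics} 71, 1093--1119. arXiv:1608.03081.
\item Zhang, J., Jeng, X. J. and Liu, H. (2008). Some two-step procedures for variable selection in high-dimensional linear regression. arXiv:0810.1644.
\end{list}

\end{document}
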